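# A Singular Value Ratio Perspective on Adaptive Tangent Features

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of LeJeune and Alemohammad (2023) says that jointly optimizing the weights of a linearized network and linear transformations of its features reduces to interpolation with a penalty on singular values. We show that the theorem is false as stated, and we give a short, self-contained proof of a corrected version. The reduction holds if one of the two penalties in each layer is convex on a logarithmic scale, with the other arbitrary. For the original family of penalties $|v-1|^p$, it holds when $p\ge1$ and fails for every $0<p<1$. The proof writes each singular value of a product as a telescoping product of ratios, and controls the ratios with a determinant. We also restore terms missing from the formula for the adapted kernel.

## 1 Introduction

The neural tangent kernel describes a wide network as a linear model with fixed features [1]. To account for features that move during training, LeJeune and Alemohammad [2] replace each weight update $W$ by a product $B=M_1WM_2$. The weights pay their squared Frobenius norm, and the transformations $M_1,M_2$ pay spectral penalties for departing from the identity.

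Their main result [2, Theorem 2] asserts that, for all strictly quasi-convex penalties, some optimal solution is *aligned*: its three factors are diagonal in the singular vectors of $B$. Their argument fixes the spectra of $M_1$ and $M_2$, and claims that matching the largest singular values with one another minimizes $\|W\|_F$ [2, proof of Lemma 5]. This step is incorrect. For $B=\operatorname{diag}(3,2)$ and $M_1=\operatorname{diag}(2,1)$, the matched choice $M_2=\operatorname{diag}(2,1)$ gives $\|W\|_F^2=73/16$, while $M_2=\operatorname{diag}(1,2)$ gives $52/16$. Two questions result.

*For which penalties is the theorem true?*
*Can it be proved without optimizing over singular vectors?*

This paper makes three contributions.

- We prove the reduction whenever one penalty in each layer is geometrically convex, a class containing all convex penalties (Theorem 1). Beyond the singular value decomposition (SVD), the matrix facts needed are monotonicity of eigenvalues and multiplicativity of the determinant.
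- We show by $2\times2$ counterexamples that the added hypothesis cannot be dropped. As a condition on one penalty, it is the weakest possible among continuous penalties of superlogarithmic growth (Proposition 2). Without it, the reduction still holds if the optimal weights have no repeated nonzero singular values (Proposition 3).
- We correct the adapted kernel, whose published formula omits cross terms even for convex penalties.

We therefore do not prove the published statement at its full stated strength. The counterexamples show that this cannot be done.

**Related work.** Factorized penalties go back at least to the variational form of the nuclear norm [3]. Learning a transformation on one side only is studied by Argyriou et al. [4] and, recently, by Mostafaiy [5]. Shang et al. [6] and Xu et al. [7] treat products of several factors when every penalty is a power of a Schatten norm or quasi-norm. We know of no other proof or correction of [2, Theorem 2].

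Our one matrix inequality (Lemma 4) is not new. It is a form of the Gel'fand–Naimark theorem [8, Section III.4]. We prove it in full, using the splitting idea of Li and Mathias [9] and the classical reduction of convex functions to hinges [10]. What we add is its telescoped application to this problem, together with the counterexamples.

Proofs are collected in Appendix A. The proof of the main theorem, in Appendix A.2, does not depend on the other results.

## 2 The adaptive feature problem

We begin by recalling the framework of [2], with a wider class of penalties.

**Notation.** We write $\sigma_j(X)$ for the $j$-th largest singular value, $\succeq$ for the semidefinite order, $\operatorname{vec}$ for column stacking, and $\log_+v=\log\max\{1,v\}$.

### 2.1 Penalties

A **penalty** is a function $\omega:[0,\infty)\to[0,\infty]$ that vanishes at $1$ and nowhere else. It acts on square matrices by $\Omega_\omega(M)=\sum_j\omega(\sigma_j(M))$. The strictly quasi-convex functions of [2] are penalties. So is $\chi_{\{1\}}$, which is infinite away from $1$ and is used there to freeze a transformation.

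We call $\omega$ **geometrically convex** if $x\mapsto\omega(e^x)$ is convex on $[0,\infty)$. A convex penalty is nondecreasing on $[1,\infty)$, and hence geometrically convex. This covers $\chi_{\{1\}}$ and $|v-1|^p$ for $p\ge1$.

### 2.2 Factorizations and splits

Fix penalties $\omega_1,\omega_2$. A factorization $B=M_1WM_2$ of a $P\times Q$ matrix, with $M_1$ and $M_2$ square, has cost
$$
F(M_1,W,M_2)=\Omega_{\omega_1}(M_1)+\|W\|_F^2+\Omega_{\omega_2}(M_2).
$$
A **split** of a number $d\ge0$ is a triple $(s,w,t)$ with $s,t\ge1$ and $swt=d$. Its cost is
$$
c(s,w,t)=\omega_1(s)+w^2+\omega_2(t).
$$
Let $\phi(d)$ be the infimum of this cost over the splits of $d$, and call a split optimal if it attains $\phi(d)$. The **effective penalty** is
$$
\Phi(B)=\sum_{j\le\min\{P,Q\}}\phi(\sigma_j(B)).
$$
Grouping splits by the value of $st$ shows that $\Phi$ is the function written $\widetilde\Omega_{\omega_1\oplus\omega_2}$ in [2].

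An SVD $B=U\operatorname{diag}_{P\times Q}(d)V^{\mathsf T}$ and a split $(s_j,w_j,t_j)$ of each $d_j$ determine the **aligned factorization**
$$
M_1=U\operatorname{diag}(s)U^{\mathsf T},\qquad W=U\operatorname{diag}_{P\times Q}(w)V^{\mathsf T},\qquad M_2=V\operatorname{diag}(t)V^{\mathsf T},\tag{1}
$$
where entries of $s$ and $t$ beyond index $\min\{P,Q\}$ equal $1$. Its cost is $\sum_jc(s_j,w_j,t_j)$. Thus $\Phi(B)$ is the infimum of $F$ over aligned factorizations of $B$. The question is whether any other factorization can be cheaper.

## 3 Aligned feature learning

Our approach is to read splits directly off the singular values of an arbitrary factorization.

### 3.1 The structureless case

The idea is easiest to see for a vector $\beta=M\delta$ with cost $\Omega_\omega(M)+\|\delta\|_2^2$. Put $s=\max\{1,\sigma_1(M)\}$. Since $\|\beta\|_2\le s\|\delta\|_2$, the cost is at least $\omega(s)+\|\beta\|_2^2/s^2$. Conversely, for any $s\ge1$ and $\beta\ne0$, this value is attained by
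$$
M=I+(s-1)\beta\beta^{\mathsf T}/\|\beta\|_2^2,\qquad\delta=\beta/s.
$$
It is therefore optimal to take the feasible $\beta$ of least norm and then minimize over $s$. This is the solution found in [2, Theorem 1], and it requires no convexity.

### 3.2 The network case

**Model 1.** A network $f_\theta$ has weight updates $W_\ell\in\mathbb R^{P_\ell\times Q_\ell}$ for $\ell=1,\dots,L$, measured from an initialization $\theta_0$.

1. Layer $\ell$ has tangent features $J_\ell(x)=\nabla_{\operatorname{vec}(W_\ell)}f_{\theta_0}(x)$.
2. Its feature transformation is $W\mapsto M^{(1)}_\ell WM^{(2)}_\ell$, which acts on $\operatorname{vec}(W)$ by the matrix $T_\ell=M_\ell^{(2)\mathsf T}\otimes M_\ell^{(1)}$.
3. It has penalties $\omega_\ell^{(1)},\omega_\ell^{(2)}$, which define $F_\ell$, $c_\ell$ and $\Phi_\ell$ as in Section 2.2.
4. The set $\mathcal B$ of tuples $(B_\ell)_\ell$ satisfying $\sum_\ell J_\ell(x_i)\operatorname{vec}(B_\ell)=\widehat y_i-f_{\theta_0}(x_i)$ at all training points $(x_i,\widehat y_i)$ is nonempty.

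The model in [2] also takes $\omega_L^{(2)}=\chi_{\{1\}}$ and $J_L(x)=I\otimes z(x)^{\mathsf T}$ for some map $z$. Both are allowed here. With the first choice, an aligned factorization of finite cost has $M_L^{(2)}=I$, as required there.

The adaptive problem and the effective problem are
$$
\text{minimize}\ \sum_\ell F_\ell(M_\ell^{(1)},W_\ell,M_\ell^{(2)})\quad\text{s.t.}\quad(M_\ell^{(1)}W_\ell M_\ell^{(2)})_\ell\in\mathcal B,\tag{P}
$$
$$
\text{minimize}\ \sum_\ell\Phi_\ell(B_\ell)\quad\text{s.t.}\quad(B_\ell)_\ell\in\mathcal B.\tag{E}
$$
The **adapted kernel** is $K(x,x')=\sum_\ell J_\ell(x)T_\ell T_\ell^{\mathsf T}J_\ell(x')^{\mathsf T}$. The initial kernel $K_0$ is obtained by setting every $T_\ell=I$.

**Theorem 1.** *In Model 1, suppose that each layer has at least one geometrically convex penalty. Then (P) and (E) have the same infimum, and the following hold.*

*(a) Let $(\widehat B_\ell)_\ell$ solve (E). Take an SVD of each $\widehat B_\ell$ and an optimal split $(s_{\ell j},w_{\ell j},t_{\ell j})$ of each singular value. Then the aligned factorizations (1) solve (P).*

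*(b) Such matrices and splits exist whenever (P) has a solution. This is the case if all penalties are lower semicontinuous and tend to infinity at infinity.*

*(c) Let $u_{\ell i}$ and $v_{\ell j}$ be the left and right singular vectors chosen in (a), and put $\psi_{\ell ij}(x)=J_\ell(x)\operatorname{vec}(u_{\ell i}v_{\ell j}^{\mathsf T})$. The solution in (a) has adapted kernel*
$$
K(x,x')=K_0(x,x')+\sum_{\ell=1}^L\sum_{i=1}^{P_\ell}\sum_{j=1}^{Q_\ell}(s_{\ell i}^2t_{\ell j}^2-1)\,\psi_{\ell ij}(x)\psi_{\ell ij}(x')^{\mathsf T}.\tag{2}
$$

*Proof sketch.* For any factorization $B=M_1WM_2$, write each nonzero singular value as
$$
\sigma_j(B)=\sigma_j(M_1)\cdot\frac{\sigma_j(M_1W)}{\sigma_j(M_1)}\cdot\frac{\sigma_j(M_1WM_2)}{\sigma_j(M_1W)}.\tag{3}
$$
The first factors are singular values of $M_1$, so $\omega_1$ can be arbitrary. A determinant comparison shows that the second factors cost no more in total than $W$, and the third no more than $M_2$. Hence (3) yields an aligned factorization that is at least as cheap. ∎

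Theorem 1 differs from [2, Theorem 2] in three ways. Part (b) states when the minima exist, which [2] takes for granted. The other two differences, the convexity hypothesis and the terms with $i\ne j$ in (2), are forced by the following example.

**A test network.** Let $f_\theta(x)=(I+W_2)^{\mathsf T}W_1^{\mathsf T}x$ on $\mathbb R^2$, where the updates $W_1,W_2$ are zero at initialization. Then $J_1(x)\operatorname{vec}(H)=H^{\mathsf T}x$ and $J_2=0$. Give the last layer the penalties $(v-1)^2$ and $\chi_{\{1\}}$, and call the first layer's penalties $\omega_1,\omega_2$. When these are strictly quasi-convex, all the assumptions of [2] hold.

For a target $B\in\mathbb R^{2\times2}$, the training points $(e_i,B^{\mathsf T}e_i)$, $i=1,2$, impose exactly $B_1=B$. The last layer is unconstrained and costs nothing at an optimum. So (P) asks for the cheapest factorization of $B$.

**Failure of alignment.** Let $\omega_1=\omega_2=\omega$, where $\omega(v)=1-v$ for $v<1$ and
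$$
\omega(v)=4\log v+(v-1)^2(v-2)^2\qquad(v\ge1).
$$
The derivative $4/v+2(v-1)(v-2)(2v-3)$ is at least $2-\frac12$ on $[1,2]$ and positive beyond, so $\omega$ is strictly quasi-convex. The factorization
$$
B=\begin{pmatrix}4&-2\\2&1\end{pmatrix}=\begin{pmatrix}2&0\\0&1\end{pmatrix}\begin{pmatrix}1&-1\\1&1\end{pmatrix}\begin{pmatrix}2&0\\0&1\end{pmatrix}
$$
costs $4+8\log2$.

Since $w^2\ge2+2\log(w^2/2)$, any split of $d>0$ costs at least $2-2\log2+4\log d$. Equality requires $s,t\in\{1,2\}$ and $w^2=2$, so that $d^2$ is an even integer. The singular values of $B$ satisfy $d_1d_2=8$ and $d_1^2+d_2^2=25$. By the first identity the two lower bounds sum to $4+8\log2$, and by the second they cannot both be attained. Thus no aligned factorization is optimal, contrary to [2, Theorem 2].

The same failure occurs for natural penalties.

**Proposition 2.** *In each of the following cases, the test network has a target for which the infimum of (P) is strictly smaller than that of (E). In particular, no aligned factorization solves (P).*

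*(a) $\omega_1(v)=\omega_2(v)=|v-1|^p$ with $0<p<1$.*

*(b) $\omega_2$ is any finite, continuous, strictly quasi-convex penalty that is not geometrically convex and satisfies $\omega_2(v)/\log v\to\infty$ as $v\to\infty$, and $\omega_1$ is a suitable continuous, strictly quasi-convex penalty.*

In these counterexamples, the cheaper factorization has a multiple of a rotation as its middle factor. Repeated singular values of this kind are the only obstruction.

**Proposition 3.** *Let the penalties in Model 1 be arbitrary. Suppose that (P) has a solution in which the nonzero singular values of $W_\ell$ are distinct for every layer $\ell$ that lacks a geometrically convex penalty. Then all conclusions of Theorem 1 hold.*

**Cross terms in the kernel.** The formula in [2] retains only the terms of (2) with $i=j$. In the test network, take $\omega_1=\omega_2=(v-1)^2$ and $B=\operatorname{diag}(1,0)$. The optimal split of $0$ is $(1,0,1)$. An optimal split $(s,w,t)$ of $1$ has $t>1$, because $(t-1)^2+(st)^{-2}$ has negative derivative in $t$ at $t=1$. Up to sign, $\psi_{1ij}(x)=(e_i^{\mathsf T}x)e_j$. Hence $K(e_2,e_2)=\operatorname{diag}(t^2,1)$, whereas the formula in [2] gives $I$.

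## 4 Discussion

The interpretation of adaptive features as spectral regularization survives for all convex penalties. We close with some consequences and an open question.

**Rank of the kernel update.** If $\widehat B_\ell$ has rank $r$, then $s_{\ell i}=t_{\ell j}=1$ for $i,j>r$. Layer $\ell$ therefore contributes up to $r(P_\ell+Q_\ell-r)$ terms to (2), compared with at most $r$ in [2]. Stretching one input direction rescales its pairing with every output direction. The two formulas agree for a last layer with a single output.

**Other constraints.** The reduction replaces each factorization by another with the same product. It therefore applies to any nonempty constraint set $\mathcal B$. Closedness of $\mathcal B$ is needed only for the existence criterion in Theorem 1(b).

**Pairs of nonconvex penalties.** Among the continuous penalties of [2] with superlogarithmic growth, Theorem 1 and Proposition 2(b) identify exactly those that work with every partner. We have not classified the individual pairs for which the reduction holds although neither member is geometrically convex.

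## References

[1] A. Jacot, F. Gabriel, and C. Hongler. Neural tangent kernel: Convergence and generalization in neural networks. *NeurIPS*, 2018.

[2] D. LeJeune and S. Alemohammad. An adaptive tangent feature perspective of neural networks. *Conference on Parsimony and Learning*, 2024. arXiv:2308.15478, 2023.

[3] N. Srebro, J. Rennie, and T. Jaakkola. Maximum-margin matrix factorization. *NIPS*, 2004.

[4] A. Argyriou, C. A. Micchelli, M. Pontil, and Y. Ying. A spectral regularization framework for multi-task structure learning. *NIPS*, 2007.

[5] B. Mostafaiy. Spectral regularization in multiple functional linear regression. arXiv:2612.20763, 2026.

[6] F. Shang, Y. Liu, and J. Cheng. Unified scalable equivalent formulations for Schatten quasi-norms. arXiv:1606.00668, 2016.

[7] C. Xu, Z. Lin, and H. Zha. A unified convex surrogate for the Schatten-$p$ norm. arXiv:1611.08372, 2016.

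[8] R. Bhatia. *Matrix Analysis*. Springer, 1997.

[9] C.-K. Li and R. Mathias. The Lidskii–Mirsky–Wielandt theorem – additive and multiplicative versions. *Numerische Mathematik*, 81:377–413, 1999.

[10] G. H. Hardy, J. E. Littlewood, and G. Pólya. Some simple inequalities satisfied by convex functions. *Messenger of Mathematics*, 58:145–152, 1929.

## A Technical details

### A.1 Counterexamples: proof of Proposition 2

We first derive a criterion covering both cases. Let $\omega_1,\omega_2$ be continuous and tend to infinity, so that optimal splits exist. Fix $\lambda>0$, and let $Z_k$ be the set of minimizers of $\omega_k(v)-\lambda\log v$ on $[1,\infty)$. Write $Z_1Z_2$ for the set of products. Suppose that there are $a<a'$ in $Z_1$, $b<b'$ in $Z_2$, and a number $u$ with
$$
ab<u<\min\{a'b,ab'\},\qquad u\notin Z_1Z_2.\tag{4}
$$
We claim that some $2\times2$ matrix $B$ then has a factorization of cost less than $\Phi(B)$.

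The function $w^2-\lambda\log w$ is minimized only at $w_0=\sqrt{\lambda/2}$. Let $m$ be the sum of its minimum and the two minima defining $Z_1$ and $Z_2$. For $d>0$, adding the three bounds at an optimal split gives
$$
\phi(d)\ge m+\lambda\log d,\qquad\text{with equality only if } d/w_0\in Z_1Z_2.\tag{5}
$$
Let $R_\gamma$ be rotation by the angle $\gamma$, and consider
$$
B=\operatorname{diag}(a',a)\,(w_0R_\gamma)\,\operatorname{diag}(b',b).
$$
This factorization costs $2m+\lambda\log\det B$. As $\gamma$ runs from $0$ to $\pi/2$, the number $\sigma_2(B)/w_0$ moves continuously from $ab$ to $\min\{a'b,ab'\}$. Choose $\gamma$ so that it equals $u$. Then (5) is strict at $\sigma_2(B)$, and summing over both singular values gives $\Phi(B)>2m+\lambda\log\det B$. This proves the claim, and it remains to arrange (4).

*Case (a).* The positive continuous function $(v-1)^p/\log v$ tends to infinity at both ends of $(1,\infty)$. Let $\lambda$ be its minimum and $v_0$ its smallest minimizer. Then $Z_1=Z_2$ contains $1$ and $v_0$ but nothing between them, so $Z_1Z_2$ also misses $(1,v_0)$. Take $a=b=1$, $a'=b'=v_0$ and $u=\sqrt{v_0}$.

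*Case (b).* The function $h(x)=\omega_2(e^x)$ is strictly increasing on $[0,\infty)$, and at some $y>0$ it lies strictly above one of its chords. Hence $y$ does not minimize $h(x)-\lambda x$ for any $\lambda$.

Let $\mu_-(\lambda)$ and $\mu_+(\lambda)$ be the minima of $h(x)-\lambda(x-y)$ over $[0,y]$ and $[y,\infty)$. They exist by continuity and the growth assumption. They are finite and concave in $\lambda\in\mathbb R$, hence continuous. We have $\mu_-(0)=0<\mu_+(0)$, while $\mu_-(\lambda)\ge0>\mu_+(\lambda)$ for large $\lambda$. So the two agree at some $\lambda>0$. For this $\lambda$, the number $u=e^y$ is not in $Z_2$, and there are $b,b'\in Z_2$ with $b<u<b'$.

Define $\omega_1(v)=1-v$ for $v<1$, and
$$
\omega_1(e^x)=\lambda x+\tfrac\lambda2\min\{x,\,|x-\log b'|\}\qquad(x\ge0).
$$
All slopes in $x$ are at least $\lambda/2$, so this continuous penalty is strictly quasi-convex and tends to infinity. It has $Z_1=\{1,b'\}$. Thus $Z_1Z_2\subseteq Z_2\cup[b',\infty)$ misses $u$, and (4) holds with $a=1$ and $a'=b'$. ∎

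### A.2 Proofs of the main results

We use one standard consequence of the min-max principle:
$$
GG^{\mathsf T}\succeq HH^{\mathsf T}\quad\Longrightarrow\quad\sigma_j(G)\ge\sigma_j(H)\ \text{ for all }j.\tag{6}
$$
In particular, $\sigma_j(XY)\le\sigma_j(X)\sigma_1(Y)$.

**Lemma 4.** *Let $g:[0,\infty)\to[0,\infty]$ be nondecreasing, with $x\mapsto g(e^x)$ convex on $\mathbb R$. For $X,Y\in\mathbb R^{n\times n}$ and $r\le\operatorname{rank}(XY)$,*
$$
\sum_{j\le r}g\!\left(\frac{\sigma_j(XY)}{\sigma_j(X)}\right)\le\sum_{j\le n}g(\sigma_j(Y)).
$$

*Proof.* Assume $r\ge1$, and call the ratios $\rho_j$. First let $g(v)=\log_+(v/\tau)$ with $\tau>0$. By rescaling $Y$ we may take $\tau=1$. The $\rho_j$ are continuous in $X$ near the given matrix, so we may also take $X$ invertible.

Let $Y_+$ be obtained from an SVD of $Y$ by raising every singular value below $1$ to $1$. Then $Y_+Y_+^{\mathsf T}\succeq YY^{\mathsf T}$ and $Y_+Y_+^{\mathsf T}\succeq I$. By (6), $\sigma_j(XY_+)\ge\max\{\sigma_j(XY),\sigma_j(X)\}$ for all $j$. Therefore
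$$
\sum_{j\le r}\log_+\rho_j\le\sum_{j\le n}\log\frac{\sigma_j(XY_+)}{\sigma_j(X)}=\log|\det Y_+|=\sum_{j\le n}\log_+\sigma_j(Y).
$$

For general $g$, we may assume $g(\sigma_1(Y))<\infty$. Let $\tau_1<\dots<\tau_k$ list the distinct values among the $\rho_j$ and the nonzero $\sigma_j(Y)$. They lie in $(0,\sigma_1(Y)]$, where $g$ is finite. Linear interpolation in $\log v$ gives
$$
g(v)=g(\tau_1)+\sum_{i<k}\alpha_i\log_+(v/\tau_i)\qquad\text{for }v\in\{\tau_1,\dots,\tau_k\}.
$$
Here $\alpha_i\ge0$, because the successive slopes are nonnegative and nondecreasing. The first case handles each $\log_+$ term. The constant $g(\tau_1)\ge0$ is counted $r$ times on the left and $\operatorname{rank}Y\ge r$ times on the right. Zero singular values of $Y$ only add nonnegative terms on the right. ∎

**Lemma 5.** *Suppose that $\omega_1$ or $\omega_2$ is geometrically convex. For every factorization $B=M_1WM_2$, the singular values of $B$ have splits of total cost at most $F(M_1,W,M_2)$.*

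*Proof.* By transposing if necessary, assume that $\omega_2$ is geometrically convex. Pad $W$ with zeros and $M_1,M_2$ with identity blocks, so that all three are square of the same size. This changes neither the cost nor the nonzero singular values of the product.

For $j\le r=\operatorname{rank}B$, let $a_j,b_j,q_j$ be the three factors in (3), in order. Put
$$
s_j=\max\{1,a_j\},\qquad t_j=\max\{1,q_j\},\qquad w_j=\frac{\sigma_j(B)}{s_jt_j}\le b_j.
$$
Split each zero singular value as $(1,0,1)$, at no cost. It suffices to show that
$$
\sum_{j\le r}\omega_1(s_j)\le\Omega_{\omega_1}(M_1),\qquad\sum_{j\le r}b_j^2\le\|W\|_F^2,\qquad\sum_{j\le r}\omega_2(t_j)\le\Omega_{\omega_2}(M_2).
$$
The first inequality holds term by term. The second is Lemma 4 with $(X,Y)=(M_1,W)$ and $g(v)=v^2$. The third follows from Lemma 4 with $(X,Y)=(M_1W,M_2)$ and $g(v)=\omega_2(\max\{1,v\})\le\omega_2(v)$. This $g$ is admissible: the convex function $\omega_2(e^x)$ on $[0,\infty)$ has its minimum $0$ at $x=0$, so its extension by zero to $x<0$ is nondecreasing and convex. ∎

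#### A.2.1 Proof of Theorem 1

Aligned factorizations with nearly optimal splits show that $\inf(\mathrm P)\le\inf(\mathrm E)$. Both are finite, since $\mathcal B$ is nonempty and $(1,d,1)$ is a split of $d$.

Conversely, take any feasible point of (P), with products $B_\ell$. Lemma 5 provides splits such that
$$
\sum_\ell F_\ell(M_\ell^{(1)},W_\ell,M_\ell^{(2)})\ \ge\ \sum_{\ell,j}c_\ell(s_{\ell j},w_{\ell j},t_{\ell j})\ \ge\ \sum_\ell\Phi_\ell(B_\ell)\ \ge\ \inf(\mathrm E).\tag{7}
$$
So the infima agree.

(a) The aligned point is feasible and costs $\sum_\ell\Phi_\ell(\widehat B_\ell)=\inf(\mathrm P)$.

(b) At a solution of (P), every inequality in (7) is an equality. Hence the splits are optimal and $(B_\ell)_\ell$ solves (E). If the penalties are lower semicontinuous and tend to infinity, the objective of (P) is lower semicontinuous with compact sublevel sets. Its feasible set is closed, so a solution exists.

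(c) For the aligned solution, $T_\ell$ is symmetric. The vectors $\operatorname{vec}(u_{\ell i}v_{\ell j}^{\mathsf T})$ form an orthonormal eigenbasis, with eigenvalues $s_{\ell i}t_{\ell j}$. Expanding $T_\ell^2-I$ in this basis gives (2). ∎

#### A.2.2 Proof of Proposition 3

It suffices to establish (7) at the given solution, since the rest of Appendix A.2.1 then applies unchanged. Lemma 5 handles the layers with a geometrically convex penalty. In any other layer, $(M_1,W,M_2)$ is a cheapest factorization of its product $B$, and has finite cost.

Write an SVD $M_1=USV^{\mathsf T}$, and let $S_+$ be $S$ with its diagonal entries raised to at least $1$. Replacing $(M_1,W)$ by $(US_+V^{\mathsf T},\,VS_+^{-1}SV^{\mathsf T}W)$ preserves the product, and strictly lowers the cost unless $S_+=S$. So all singular values of $M_1$, and likewise of $M_2$, are at least $1$. Moving the orthogonal polar factors into $W$ changes no singular values, so we may assume that $M_1,M_2\succeq I$ are symmetric.

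We now use a standard first-order argument. For orthogonal $R$, the triple $(RM_1,\,M_1^{-1}R^{\mathsf T}M_1W,\,M_2)$ also has product $B$. Hence $R=I$ minimizes $\operatorname{tr}(RM_1^{-2}R^{\mathsf T}G)$, where $G=M_1WW^{\mathsf T}M_1$. Differentiating along $R=e^{\varepsilon A}$ gives
$$
\operatorname{tr}\big(A(M_1^{-2}G-GM_1^{-2})\big)=0\qquad\text{for every skew-symmetric }A.
$$
The commutator is itself skew-symmetric, so it vanishes. Since $M_1$ is a function of $M_1^{-2}$, it commutes with $G$, and therefore with $WW^{\mathsf T}$. In the same way, $M_2$ commutes with $W^{\mathsf T}W$.

Let $W=\sum_{j\le r}w_ju_jv_j^{\mathsf T}$ be a reduced SVD. The $w_j$ are distinct and positive, so the commutation relations give $M_1u_j=s_ju_j$ and $M_2v_j=t_jv_j$ with $s_j,t_j\ge1$. Then $B=\sum_{j\le r}s_jw_jt_j\,u_jv_j^{\mathsf T}$. The triples $(s_j,w_j,t_j)$, together with $(1,0,1)$ for each zero singular value, split the singular values of $B$ at total cost at most $F(M_1,W,M_2)$. This gives (7). ∎
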